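# Complete Induction of Singly Recursive Relations with Anchored Accumulators and Unbounded Arity

Claude

*Autonomous unpublished manuscript*

## Abstract

We strengthen the completeness theorem of Aha, Lapointe, Ling, and Matwin for their class SR of singly recursive logic programs. Their search is exponential in both the arity and the number of positive examples. Our algorithm is complete for a larger class, which allows $k$ base clauses and accumulators whose final values the base clauses locate inside other arguments. Given $m$ positive ground examples of height at most $h$, it takes time $(kh)^m$ times a fixed polynomial in the input size, whatever the arity. Each output has one invented predicate that receives copies of the arguments, and the least general programs of SR are recovered by selecting among these copies. For one base clause, finding a consistent program without this predicate is NP-hard already when $m=2$, and the exponent $m$ is optimal up to a constant factor under the Exponential Time Hypothesis. We also consider two-clause programs over a finite signature whose recursive call shrinks one argument and builds arbitrary terms from the head's variables in the others. Consistency is decidable if every variable repeated in a clause head occurs in an argument that is only decomposed. It is undecidable if the base clause is exempt from this condition.

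## 1 MOTIVATION

This paper builds on the work of Aha, Lapointe, Ling, and Matwin (1994a, 1994b), whose inductive logic programming (ILP) system CRUSTACEAN induces a base clause and a recursive clause from a few examples. Their theorem states that it finds every least general consistent program in SR, the class in which each argument of the recursive call is a subterm of the corresponding argument of the head. We enlarge this class, lower the cost of completeness, and give limits on further improvement. With the terminology of Section 2, our results are as follows:

1. Completeness extends to several base clauses and to anchored accumulators. With one invented predicate, the arity leaves the exponent of the running time (Theorem 1).
2. For closed shrinking programs over a finite signature that make no hidden comparisons, a consistent program can be found whenever one exists, and nonexistence can be detected (Theorem 2).
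3. Without the invented predicate, consistency for SR is NP-hard with two positive examples (Theorem 3).
4. Under the Exponential Time Hypothesis (ETH), the exponent for one base clause cannot be sublinear in the number of positive examples (Theorem 4).
5. Hidden comparisons in the base clause make consistency for closed shrinking programs undecidable (Theorem 5).

One reason for this study is that SR lacks a common programming device. Consider list reversal with an accumulator:

```
rev([],A,A).    rev([X|L],A,R) :- rev(L,[X|A],R).
```

The second argument grows, so this program is outside SR. The *factorial* benchmark of Aha et al. is also outside SR, because it has two base clauses. Theorem 1 covers both.

A second reason is cost. CRUSTACEAN selects a subterm for each of the $n$ arguments of each of $m$ examples, which gives up to $s^{nm}$ combinations for examples of size $s$. One could instead guess the recursive literal first, in the spirit of Cohen (1995a), but up to $s^n$ guesses remain. Theorem 3 shows that some superpolynomial dependence on the arity is unavoidable, unless P = NP, as long as the output must lie in SR. We avoid it by letting one program carry out all the guesses side by side.

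Section 2 presents the algorithm and both positive theorems. Section 3 proves the three limits. Section 4 discusses earlier work, and Section 5 lists open questions.

## 2 THE ALGORITHM

### 2.1 DESCRIPTION

The inputs are a nonempty set $P$ of $m$ positive examples and a set $N$ of negative examples. An example is a ground atom $e=p(e_1,\dots,e_n)$. Let $s$ be the largest number of symbols in an example, $S$ the total input size, and $h$ the largest height of an argument of a positive example, where constants have height 1.

A *path* is a sequence of steps $(f,j)$, each meaning "enter argument $j$ of a term with root $f$." We write $u|\pi$ for the subterm of $u$ reached by $\pi$. It is undefined if some step does not apply. The two steps into a list cell are written $hd$ and $tl$.

We consider programs with a *copying clause* CC, at most $k$ base clauses BC, and one recursive clause RC:

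$$\begin{aligned}
CC &= p(X_1,\dots,X_n)\leftarrow q(X_{\iota(1)},\dots,X_{\iota(r)}).\\
BC &= q(a_1,\dots,a_r).\\
RC &= q(b_1,\dots,b_r)\leftarrow q(c_1,\dots,c_r).
\end{aligned}$$

The number $r$ and the map $\iota$ are arbitrary. If $r=n$ and $\iota$ is the identity, we call the program *direct*, omit CC, and write $p$ for $q$.

Argument $x$ is *consumed* if $c_x$ is a subterm of $b_x$, and *shrinking* if $c_x$ is a proper subterm of $b_x$. It is *accumulating* if $b_x$ is a proper subterm of $c_x$. The class $\mathrm{SRA}_k$ consists of the programs in which

1. every argument is consumed or accumulating, and at least one is shrinking, and
2. every accumulating argument $x$ is *anchored*: there are a consumed argument $y$ and a path $\kappa$ such that $a_x=a_y|\kappa$ in every base clause.

Thus SR consists of the direct programs of $\mathrm{SRA}_1$ that have no accumulating argument. In `rev`, the third argument anchors the second.

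Let $M(LP)$ be the set of ground $p$-atoms that LP proves. LP *fits* the examples if it proves every member of $P$, at least one of them by a proof that uses RC, and proves no member of $N$. A fitting program is *tight* if deleting base clauses and instantiating base or recursive clauses yields no other fitting program, up to renaming.

Table 1 gives the algorithm. A *plan* assigns to each $e\in P$ a depth $d(e)\in\{0,\dots,h-1\}$ and a base clause index $\beta(e)\in\{1,\dots,k\}$, with at least one depth positive. Plans are the only objects that the algorithm searches over.

Table 1: The algorithm builds at most one program for each plan

```
Induce(P,N,k)
 For each plan (d,β):
  1. V ← all columns of the plan
  2. IF V contains a shrinking column THEN
       U ← Template(V,d,β)
       IF U proves no member of N THEN output U
```

### 2.2 CONSTRAINTS

Fix a plan. A *column* $v$ describes one way in which an argument could evolve. It has a *source* $i(v)\in\{1,\dots,n\}$ and a ground value $v(e,t)$ for each $e\in P$ and $0\le t\le d(e)$. Columns are admitted by one of two constraints.

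1. **Consumption constraint**: The pair $v=(i,\pi)$ is a column if $e_i|\pi^{d(e)}$ is defined for every $e\in P$. Its values are $v(e,t)=e_i|\pi^t$. It is *shrinking* if $\pi$ is nonempty.
2. **Accumulation constraint**: Let $\gamma$ be a column of the first kind and $\rho$ a nonempty path. The tuple $v=(i,\rho,\gamma,\kappa)$ is a column if $\gamma(e,d(e))|\kappa\rho^{d(e)}=e_i$ for every $e\in P$. Its values are $v(e,t)=\gamma(e,d(e))|\kappa\rho^{d(e)-t}$.

In both cases the source is $i$, and $v(e,0)=e_i$. The second constraint reads an accumulator's history backward from its final value.

We use the least general generalization (lgg) of Plotkin (1970) and Reynolds (1970). If all terms in a nonempty list of ground terms have root $f$, their lgg is $f$ applied to the lggs of their arguments. Otherwise it is a variable named by the list. Atoms, and clauses of the same shape, are generalized argument by argument under this same naming. The lgg is computable in polynomial time and has two standard properties:

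- **(L1)** If $\pi$ is defined on each of $u_1,\dots,u_l$, then $\mathrm{lgg}(u_1,\dots,u_l)|\pi=\mathrm{lgg}(u_1|\pi,\dots,u_l|\pi)$.
- **(L2)** Each member of the list is an instance of the lgg, and the lgg is an instance of every common generalization of the members.

Let $q[e,t]$ be the atom that has one argument $v(e,t)$ for *every* column $v$. The *template* $U$ of the plan has the following clauses:

- the copying clause that passes $X_{i(v)}$ to argument $v$;
- for each index $j$ used by $\beta$, the base clause $\mathrm{lgg}\{q[e,d(e)]:\beta(e)=j\}$;
- the recursive clause $\mathrm{lgg}\{q[e,t]\leftarrow q[e,t+1]: e\in P,\ 0\le t<d(e)\}$.

The *projection* of $U$ onto a list of columns, possibly with repetitions, keeps just those arguments in each $q$-atom of $U$.

For example, take `rev([a,b],[],[b,a])` with depth 2 and `rev([c],[],[c])` with depth 1. The columns include $(1,tl)$, $\gamma=(3,\varepsilon)$, and $(2,tl,\gamma,\varepsilon)$, where $\varepsilon$ is the empty path. Projecting onto these three, in order of source, gives

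```
rev([],[Y|Z],[Y|Z]).    rev([X|L],A,[Y|Z]) :- rev(L,[X|A],[Y|Z]).
```

This is the reversal program restricted to nonempty results.

### 2.3 COMPLETENESS THEOREM

**Theorem 1.** *The algorithm of Table 1 takes time $(kh)^m S^{O(1)}$, where the constant in the exponent is absolute. Its outputs have the following properties:*

1. *Every output belongs to $\mathrm{SRA}_k$ and fits the examples.*
2. *For every fitting LP in $\mathrm{SRA}_k$, some output $U$ has a fitting projection $LP^\ast$ that arises from LP by deleting base clauses and instantiating base and recursive clauses. Moreover, $M(U)\subseteq M(LP^\ast)\subseteq M(LP)$.*
3. *Every tight program in $\mathrm{SRA}_k$ is a projection of an output, up to renaming. Every fitting LP in $\mathrm{SRA}_k$ whose set $M(LP)$ is minimal among such programs has $M(LP)=M(U)$ for an output $U$.*

**Proof of Theorem 1:**
We first bound the running time, then check the outputs, and then prove completeness.

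There are at most $(kh)^m$ plans. Fix one, and take $e\in P$ with $d(e)\ge1$. In a column $(i,\pi)$, the path $\pi$ is defined on $e_i$, so there are at most $s$ candidates. In a column $(i,\rho,\gamma,\kappa)$, the path $\kappa\rho$ is defined on the subterm $\gamma(e,d(e))$ of $e$. There are at most $s$ choices for each of $i$, $\gamma$, the path $\kappa\rho$, and the point where this path is split. Hence there are at most $s+s^4$ candidate columns. Each can be checked in polynomial time, and all its values are subterms of examples. So $U$ is built in polynomial time.

Since $U$ has a shrinking argument, as verified next, a proof of a negative example would use RC fewer than $s$ times. For each number of uses and each base clause, the existence of a proof is one unification problem of polynomial size. It can be decided in polynomial time (Paterson & Wegman, 1978).

For Property 1, consider first a column $v=(i,\pi)$. We have $v(e,t+1)=v(e,t)|\pi$ whenever $t<d(e)$, so (L1) gives $c_v=b_v|\pi$. This argument is consumed, and it is shrinking if the column is. For a column $v=(i,\rho,\gamma,\kappa)$, we have
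$$v(e,t)=v(e,t+1)|\rho \qquad\text{and}\qquad v(e,d(e))=\gamma(e,d(e))|\kappa .$$
By (L1), $b_v=c_v|\rho$, and $a_v=a_\gamma|\kappa$ in each base clause. This argument is accumulating and anchored. Thus $U\in\mathrm{SRA}_k$. By (L2), the sequence $e,q[e,0],\dots,q[e,d(e)]$ is a proof of $e$ from $U$. Some $d(e)$ is positive, and the algorithm checks $N$, so each output fits.

For Property 2, let LP fit. Choose a ground proof of each $e\in P$, at least one of which uses RC. Let $d(e)$ count its uses of RC, and let $\beta(e)$ be the index of its base clause. A shrinking argument loses height at each use, so $d(e)<h$ and $(d,\beta)$ is a plan. Let $u_x(e,t)$ be argument $x$ of the $q$-atom reached after $t$ uses of RC. Then $u_x(e,0)=e_{\iota(x)}$.

We show that each $u_x$ is the table of values of a column $v_x$. If $x$ is consumed, choose $\pi$ with $c_x=b_x|\pi$. Then $u_x(e,t)=e_{\iota(x)}|\pi^t$, so we take $v_x=(\iota(x),\pi)$. If $x$ is accumulating, choose $\rho$ with $b_x=c_x|\rho$, and let $(y,\kappa)$ be its anchor. Then $u_x(e,d(e))=u_y(e,d(e))|\kappa$ and $u_x(e,t)=u_x(e,t+1)|\rho$. Therefore
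$$u_x(e,t)=v_y(e,d(e))\,|\,\kappa\rho^{d(e)-t}.$$
At $t=0$ this is the accumulation constraint, so we take $v_x=(\iota(x),\rho,v_y,\kappa)$.

One of these columns is shrinking, so the algorithm builds the template $U$ of this plan. Let $LP^\ast$ be its projection onto $v_1,\dots,v_r$. It has the same copying clause as LP. Because lggs are computed argument by argument, each other clause of $LP^\ast$ is the lgg of the ground instances of the corresponding clause of LP that occur in the chosen proofs. By (L2), it is an instance of that clause, and the chosen proofs remain valid. Hence $M(LP^\ast)\subseteq M(LP)$, and $LP^\ast$ fits.

Projecting every $q$-atom in a ground proof from $U$ gives a ground proof from $LP^\ast$ of the same $p$-atom. So $M(U)\subseteq M(LP^\ast)$. In particular $U$ proves no negative example, and it is output.

Property 3 follows. If LP is tight, then $LP^\ast=LP$ up to renaming. If $M(LP)$ is minimal, then Properties 1 and 2 give $M(U)=M(LP)$. ■

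In the proof of Aha et al. (1994b), the hypothesis of least generality serves only to establish that neither clause can be specialized while still covering $P$. The programs concerned are therefore tight, and Property 3 includes their guarantee. To list these programs explicitly, form the at most $s^n$ direct projections of each output onto columns of the first kind, and keep those that lie in SR and fit. This step is unnecessary if one only wants a fitting program, since the templates already fit.

For many targets the search over plans can also be removed. Call a program in $\mathrm{SRA}_1$ *separated* if, for some consumed argument $x$ and path $\kappa$, the terms $a_x|\kappa$ and $b_x|\kappa$ have different function symbols at their roots. The reversal program is separated, as are seven of the ten benchmarks of Aha et al. (all but *delete*, *factorial*, and *member*).

**Corollary.** *For $k=1$, there is an algorithm taking time $S^{O(1)}$ whose outputs have Property 1, and have Properties 2 and 3 for all separated LP.*

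**Proof of the Corollary:**
Let $i=\iota(x)$, let $c_x=b_x|\pi$, and let $g$ be the root of $b_x|\kappa$. The path $\pi$ is nonempty, since argument $x$ must change during a proof that uses RC. The depth $d(e)$ is the least $t$ for which $e_i|\pi^t\kappa$ is not a term with root $g$. Both $\pi$ and $\kappa$ are defined on argument $i$ of some positive example, from which $g$ can also be read. So it suffices to try at most $ms^2$ plans. ■

### 2.4 ARBITRARY RECURSIVE CALLS

We now let the call permute, duplicate, and combine its data freely. A *closed shrinking program* is a direct program with one base clause and one recursive clause, in which some argument is shrinking and every variable of the call occurs in the head. Its other arguments are unrestricted. A clause makes a *hidden comparison* if some variable occurs more than once in its head but in none of the head's consumed arguments. Programs in SR make no hidden comparisons.

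No finite list can contain all the tight programs of this kind. For $P=\{p(s(0),a)\}$ and empty $N$, every ground term $u$ gives a tight program, with base clause $p(0,f(u,a))$ and recursive clause $p(s(0),a)\leftarrow p(0,f(u,a))$. A complete search for one fitting program is nevertheless possible.

**Theorem 2.** *Given a finite signature and examples $P$ and $N$ over it, one can decide whether some closed shrinking program over that signature fits the examples and makes no hidden comparisons. If so, one can construct such a program.*

**Proof of Theorem 2:**
We replace the call by one of bounded height, show that the examples cannot detect the change, and then rebuild the base clause.

Treat $p$ as a function symbol, so that paths apply to atoms. Let $(BC,\ H\leftarrow C)$ be a fitting program of the stated kind. Some positive example is an instance of $H$. Hence paths defined on $H$, like those defined on examples, have length less than $s$.

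Each example $z$ has a unique *run* $z^0=z,z^1,\dots$, where $z^{t+1}=C\theta$ if $z^t=H\theta$, and $z^{t+1}$ is otherwise undefined. A run has fewer than $s$ steps, and its consumed arguments are subterms of $z$. The example is proved exactly when some $z^t$ is an instance of BC.

Since there are no hidden comparisons, matching an atom $A$ against $H$ or BC is a conjunction of *tests* of two kinds: "$A|\kappa$ has root $f$" and "$A|\kappa=A|\lambda$," where $\lambda$ enters a consumed argument. A test fails if one of its terms is undefined.

The *window* $\lfloor u\rfloor$ of a term records the symbol or variable at the end of each path of length at most $s$ that is defined on $u$. An undefined term has the empty window. On an atom of a run, $A|\lambda$ has at most $s$ symbols, so the outcome of a test depends only on $\lfloor A|\kappa\rfloor$ and $\lfloor A|\lambda\rfloor$.

*Shortening the call.* For terms over the variables of $H$, write $u\sim u'$ if they have the same window and the same set of windows of subterms. Equivalent terms contain the same variables. This relation is a congruence, and we can compute a bound $K$ on its number of classes. A smallest member of a class has no two equivalent subterms with one properly inside the other, so its height is at most $K$.

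Let $D=s(s+1)$. Obtain $C'$ from $C$ by replacing each subterm at a path of length $D$ with a smallest equivalent term. For $|\rho|\le D$, the terms $C|\rho$ and $C'|\rho$ are either both undefined or equivalent. The consumed arguments are unchanged, and no new variables appear. Write $\hat z^t$ for the run under $H\leftarrow C'$.

*Comparing the runs.* A *family* is a finite list of ground terms, some of which may be undefined. Paths and windows apply to families entry by entry. Write $x\approx_0x'$ if $\lfloor x\rfloor=\lfloor x'\rfloor$ and
$$\{\lfloor x|\kappa\rfloor:\kappa\text{ a path}\}=\{\lfloor x'|\kappa\rfloor:\kappa\text{ a path}\}.$$
Write $x\approx_\ell x'$ if $x|\rho\approx_0x'|\rho$ whenever $|\rho|\le\ell$. These relations survive the deletion of corresponding entries, and the insertion of entries that are undefined on both sides.

We claim that for $0\le j\le s$ and any list of pairs $(z,t)$ with $t\le j$, the families $x=(z^t)$ and $x'=(\hat z^t)$ satisfy $x\approx_{D-js}x'$. For $j=0$ they are equal. Let $j\ge1$ and put $\ell=D-js$, so that $\ell\ge s$.

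Suppose first that every $t$ is positive. By induction, the families of predecessors are related by $\approx_{\ell+s}$. Corresponding predecessors thus pass the same tests of $H$, and we may discard the entries where the match fails. Let $\theta$ and $\theta'$ be the families of matching substitutions. Each variable $X$ of $H$ lies at a path of length less than $s$, so $X\theta\approx_\ell X\theta'$. For a path $\rho$ with $|\rho|\le\ell$, there are three cases.

- A prefix of $\rho$ leads to a variable $X$ of $C$. It leads to $X$ in $C'$ too, and $X\theta\approx_\ell X\theta'$ gives $x|\rho\approx_0x'|\rho$.
- A step of $\rho$ meets the wrong function symbol in $C$. It does so in $C'$ too, and all entries on both sides are undefined.
- Otherwise $u=C|\rho$ and $u'=C'|\rho$ are equivalent. Apart from the wholly undefined family, the windows $\lfloor u\theta|\kappa\rfloor$ are the $\lfloor w\theta\rfloor$ for subterms $w$ of $u$ and the $\lfloor X\theta|\kappa'\rfloor$ for variables $X$ of $u$. Each $\lfloor w\theta\rfloor$ is determined by $\lfloor w\rfloor$ and the windows $\lfloor X\theta\rfloor$. The same holds for $u'$ and $\theta'$, so $u\theta\approx_0u'\theta'$.

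Now add entries with $t=0$. These are equal on the two sides and undefined on paths of length at least $s$. Let $|\rho|\le\ell$. The windows at $\rho$ itself still agree. If $|\rho\kappa|\le s$, then $\lfloor x|\rho\kappa\rfloor=\lfloor x'|\rho\kappa\rfloor$. Otherwise write $\rho\kappa=\rho_1\kappa_1$ with $|\rho_1|=\max(|\rho|,s)\le\ell$. The new entries are undefined at $\rho_1$, so $x|\rho_1\approx_0x'|\rho_1$. This supplies an extension of $\rho$ at which $x'$ has the window $\lfloor x|\rho\kappa\rfloor$. The converse is symmetric, and the claim follows.

*Rebuilding the base clause.* Apply the claim to all pairs with $z\in P\cup N$ and $t\le s$. For each test of BC with path $\kappa$, choose $\kappa'$ such that $\lfloor x'|\kappa'\rfloor=\lfloor x|\kappa\rfloor$. Replace $\kappa$ by $\kappa'$, keeping $f$ or $\lambda$. The two runs of an example have the same length and the same consumed arguments. So $\hat z^t$ passes the translated test exactly when $z^t$ passes the original.

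For each $e\in P$, let $d(e)$ be the depth of an original proof, with some depth positive. Let $G$ be the lgg of the atoms $\hat e^{d(e)}$. By (L1), $G$ satisfies every translated test syntactically. Obtain $BC'$ by giving a new name to each occurrence of each variable that does not occur in a consumed argument of $G$. The equality tests involve no such variable, so every instance of $BC'$ passes all the translated tests.

Each atom in the new run of a negative example fails a translated test, while each $\hat e^{d(e)}$ is an instance of $BC'$. Thus $(BC',\ H\leftarrow C')$ fits and makes no hidden comparisons.

It therefore suffices to try every $H$ that generalizes a positive example, every call of height at most $D+K$ over its variables, and every base clause that generalizes an atom in the run of a positive example. These are finitely many up to renaming, and each can be checked. ■

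## 3 EVALUATION

We evaluate these results by proving that three of their features are needed.

**Claim #1: The invented predicate is needed for efficiency.**

**Theorem 3.** *It is NP-hard to decide whether a program in SR fits, even when there are two positive examples. The same holds for direct programs in $\mathrm{SRA}_1$.*

**Proof of Theorem 3:**
Take a CNF formula with variables $x_1,\dots,x_n$ and at least one clause. Let $u_i,w_i,o_i,c$ be distinct constants. The positive examples $e$ and $e'$ have arguments
$$e_i=g(u_i,w_i),\qquad e'_i=f(g(u_i,o_i),\,g(o_i,w_i)).$$
Each clause of the formula gives a negative example. It is obtained from $e$ by replacing $u_i$ with $c$ if the clause contains $x_i$, and $w_i$ with $c$ if it contains $\neg x_i$.

Given a satisfying assignment, put $b_i=f(Y_i,Z_i)$. For true $x_i$ put $c_i=Y_i$ and $a_i=g(u_i,Y_i)$. For false $x_i$ put $c_i=Z_i$ and $a_i=g(Y_i,w_i)$. This program is in SR and proves $e$ and $e'$. No negative example matches either head.

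Conversely, let a direct program in $\mathrm{SRA}_1$ fit. In a proof that uses RC, an anchored accumulator starts as a proper subterm of another argument. Different arguments of our positive examples share no constant, so every argument is consumed.

The examples have different roots in the shrinking argument, so just one of them uses RC. If that one is $e$, then each $a_i$ generalizes both $e'_i$ and a subterm of $e_i$. The $a_i$ are then distinct variables, and BC covers $N$. So $e$ is an instance of BC. Since $e$ repeats no subterm, BC repeats no variable.

Each $a_i$ also generalizes a subterm of $e'_i$, so it contains at most one of $u_i$ and $w_i$. Make $x_i$ true exactly when $a_i$ contains $u_i$. To reject a negative example, BC must contain a constant that was replaced in that example. The corresponding literal is true, so the assignment satisfies every clause. ■

By Theorem 1, the same question for $\mathrm{SRA}_1$ with copying takes polynomial time for every fixed $m$.

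**Claim #2: The exponent must grow linearly with the number of positive examples.** Under ETH, no algorithm decides whether a $K$-partite graph $G$ has a $K$-clique in time $f(K)|G|^{o(K)}$, for any computable $f$ (Chen, Huang, Kanj, & Xia, 2006; Cygan et al., 2015, Chapter 14).

**Theorem 4.** *Under ETH, no algorithm decides whether a program in $\mathrm{SRA}_1$ fits in time $f(m)S^{o(m)}$, for any computable $f$, even when $p$ is unary. The same holds for SR.*

**Proof of Theorem 4:**
Let the graph have nonempty parts $V_1,\dots,V_K$. We use a symbol $vec$ with one argument for each edge, a constant $\mu_y$ for each edge $y$, and a blank constant. Let $w$ be the $vec$-term with $\mu_y$ in each coordinate $y$. For $v\in V_l$, obtain $w_v$ from $w$ by blanking the edges that have an endpoint in $V_l$ other than $v$. For $i<j$, obtain $w_{ij}$ by blanking the edges between $V_i$ and $V_j$.

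We identify an example with its argument. There are $K+2$ positive examples: $e=[w|c_0]$ and $e'=[c_1,w|c_2]$, with new constants $c_0,c_1,c_2$, and for each $l$ the list $E_l$ of all $w_v$ with $v\in V_l$. The negative examples are the lists $[w_{ij}]$.

Given a clique, let $u$ be the $vec$-term with $\mu_y$ at the clique's edges and distinct new variables elsewhere. The SR program with clauses $p([u|Y])$ and $p([X|Y])\leftarrow p(Y)$ fits.

Conversely, let a program in $\mathrm{SRA}_1$ fit, and fix proofs with depths $d(\cdot)$. An anchored accumulator would make an example a proper subterm of itself. So every argument $x$ of $q$ is consumed, along some path $\pi_x$.

The atoms provable at a given depth are the instances of one atom, obtained by unifying the clauses along the proof. If $d(e)=d(e')$, they would include all instances of $\mathrm{lgg}(e,e')=[X|Y]$, and hence $N$. So $d(e)\ne d(e')$.

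Suppose BC has the same variable at path $\kappa$ of argument $x$ and at path $\kappa'$ of argument $x'$. Neither $e$ nor $e'$ repeats a subterm, so $\pi_x^d\kappa=\pi_{x'}^d\kappa'$ for two different values of $d$. Comparing lengths gives $|\kappa|=|\kappa'|$, and therefore $\kappa=\kappa'$. Such a repetition cannot cause BC to reject an atom $q(z,\dots,z)$.

Hence, for $z=[w_{ij}]$, BC has a function symbol at some path $\kappa$ of some argument $x$ where $z$ lacks that symbol. The symbol occurs in $e$ at $\pi_x^{d(e)}\kappa$ and in $e'$ at $\pi_x^{d(e')}\kappa$. It is not the list constructor, since then $\kappa$ would be empty and $z$ would have it. So it is $vec$ or some $\mu_y$. Its path in $e$ begins with $hd$, and its path in $e'$ is the same path preceded by $tl$.

Comparing lengths gives $|\pi_x|=1$ and $d(e')=d(e)+1$. It follows that $\pi_x=tl$ and $d(e)=0$. As $z$ has $vec$ at $hd$, the symbol is $\mu_y$ for an edge $y$ between $V_i$ and $V_j$, and $\kappa$ selects coordinate $y$ of the first list element.

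For each $l$, the list $E_l|tl^{d(E_l)}$ therefore begins with a term $w_{v_l}$ that retains $\mu_y$. Thus $y$ joins $v_i$ and $v_j$. The vertices $v_l$ depend only on the depths, and not on $i$ and $j$, so they form a clique. ■

**Claim #3: Hidden comparisons cannot be admitted freely.** We use the theorem of Levy and Veanes (2000) that second-order unification is undecidable even when all arguments of second-order variables are ground terms.

**Theorem 5.** *It is undecidable whether a closed shrinking program fits, even when $p$ is binary and there are six positive examples. This remains true if the first argument must be shrinking, the second must be accumulating, and the head of RC may not repeat a variable.*

**Proof of Theorem 5:**
We first normalize the unification problem. Pad all second-order variables to a common arity with a constant argument, and regard them as the components of one unknown $F$ under a new tuple symbol. Replace each application of $F$ by a tuple of new first-order variables. If the resulting first-order system has no unifier, the answer is no. Otherwise, apply its most general unifier to these tuples. The following problem is therefore undecidable:

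> Given ground tuples $\bar a_1,\dots,\bar a_T$ and terms $u_1,\dots,u_T$ over a signature $\Sigma$, is there a term $F(\bar X)$ such that $(F(\bar a_1),\dots,F(\bar a_T))$ is an instance of $(u_1,\dots,u_T)$?

Symbols outside $\Sigma$ do not help, because each maximal subterm with such a root can be replaced by one fixed constant of $\Sigma$. By repeating an entry, we may assume $\bar a_1=\bar a_2$ and $u_1=u_2$.

Take new symbols $in$, $pr$, $\mu$, and $\#$, and new list symbols. Put $\tau_i=in(\bar a_i)$, and let $\tau_\ast$ be $in$ applied to distinct new constants. With new variables $V$, $Z$, and $W_i$, define
$$R^-=[\,pr(W_T,u_T),\dots,pr(W_2,u_2),\,pr(\mu,u_1)\mid Z\,],\qquad R=[V|R^-].$$
A *generic instance* replaces variables by distinct new constants. Let $\theta_1$ and $\theta_2$ be two such replacements for $R$, using disjoint constants. The positive examples are
$$p([\,],R\theta_j)\quad\text{and}\quad p([\tau_\ast],R^-\theta_j)\qquad(j=1,2),$$
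$$e=p([\tau_1,\dots,\tau_T,\tau_\ast],\#),\qquad e'=p([\tau_\ast,\tau_1,\dots,\tau_T,\tau_\ast],\#).$$
The negative examples are

- (a) a generic instance of each of the finitely many proper generalizations of $p([\,],R)$,
- (b) a generic instance of $\mathrm{lgg}(e,e')$, and
- (c) the atom $p([\tau_\ast],\#)$.

If $F$ is a solution, consider the program
$$p([\,],R).\qquad p([in(\bar X)|L],A)\leftarrow p(L,[pr(\mu,F(\bar X))|A]).$$
It has the restricted form in the theorem and proves all six positive examples. The examples (a) match neither head. The first argument of (b) ends in a new constant, so it never becomes $[\,]$. Example (c) produces an accumulator that is too short to match $R$. So this program fits.

Conversely, let any closed shrinking program fit. We determine its form in three steps.

*The heads.* If the second argument were shrinking, then $e$ and $e'$ would be instances of BC, which would then cover (b). So the first argument is shrinking, and both atoms $p([\,],R\theta_j)$ are instances of BC. Their lgg is $p([\,],R)$, so (a) forces $BC=p([\,],R)$ up to renaming.

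The proof of $p([\tau_\ast],R^-\theta_1)$ must reach the first argument $[\,]$. Thus $b_1=[G|c_1]$ for some term $G$, and each use of RC removes one list cell. The term $c_1$ has both $[\,]$ and a nonempty list as instances, so it is a variable $L$. The term $b_2$ has both $\#$ and a list as instances, so it is a variable $A$. These variables are distinct, since they differ in the first step on $e$. Neither occurs in $G$, since no $\tau$ contains $[\,]$ or $\#$.

Finally, $G$ generalizes $\mathrm{lgg}(\tau_\ast,\tau_1)=in(\bar X)$. If $G$ is a variable, we instantiate it to $in(\bar X)$, and the program still fits. So the head of RC is $p([in(\bar X)|L],A)$, and $c_2$ is a term in $\bar X$, $L$, and $A$.

*The accumulator.* Let $c(A)$ be $c_2$ with $\bar X$ bound as in $\tau_\ast$ and $L$ bound to $[\,]$. Both terms $c(R^-\theta_j)$ are instances of $R$. By (c), the term $c(\#)$ is not.

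Suppose that $A$ occurs in $c$ at no path leading to a nonvariable subterm of $R$. Then $c$ has all the function symbols of $R$ in their places. Matching $R$ then amounts to a fixed set of equations between terms in the single variable $A$. Such an equation is an identity if it has two distinct ground solutions. So $c(\#)$ would match $R$, a contradiction.

Hence $A$ occurs at a path $\rho$ for which $R|\rho$ is not a variable, and $R^-\theta_1$ is an instance of $R|\rho$. Its root is the list constructor, so $\rho=tl^j$ with $0\le j\le T$. The constant $\mu$ occurs in cell $T+1-j$ of $R|\rho$, but only in cell $T$ of $R^-\theta_1$. Therefore $j=1$, and $c_2=[\Phi|A]$ for some term $\Phi$.

*The solution.* The run of $e$ ends with an accumulator $R\eta$, for some substitution $\eta$. At step $i\le T$, the value of $\Phi$ thus has root $pr$ and second argument $u_i\eta$. No variable of RC has a value with root $pr$ at step 1, so $\Phi=pr(\Phi',F)$ for some terms $\Phi'$ and $F$.

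Since $u_1=u_2$, the term $F$ has equal values at steps 1 and 2. Both $L$ and $A$ have different values at these two steps, so neither occurs in $F$. Thus $F$ is a term in $\bar X$ alone, and $F(\bar a_i)=u_i\eta$ for all $i$. ■

Every candidate in Theorem 5 terminates on every ground example, so each can be tested. The undecidability comes from the unbounded size of the unknown call.

## 4 RELATED WORK

The closest work is that of Aha et al. (1994a, 1994b), which grew out of LOPSTER (Lapointe & Matwin, 1992). We take from it the idea of repeating a decomposition and forming lggs of the resulting subterms. Our consumption constraint restates their example and argument constraints for a fixed plan. What we add in Theorem 1 are the backward columns for accumulators and the template that holds all columns at once. Muggleton (1992) and Idestam-Almquist (1993) give other methods for inverting implication between clauses.

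Cohen (1993, 1995a) learns two-clause, closed, constant-depth determinate programs in polynomial time by forced simulation. He allows background knowledge, which we do not, but assumes bounded arity and an oracle that identifies base cases. Without the oracle, his class is as hard to learn as DNF (Cohen, 1995b). The proof of Theorem 4 exploits a similar source of difficulty, namely not knowing which part of an example matches a conjunction, as did Haussler (1989).

Ishizaka, Arimura, and Shinohara (1992) and Arimura, Ishizaka, and Shinohara (1992) identify restricted two-clause programs in the limit from positive data, with polynomial update time. They seek one convergent hypothesis rather than all least general ones. Later systems such as Metagol (Muggleton, Lin, & Tamaddoni-Nezhad, 2015) and Popper (Cropper & Morel, 2021) learn much more varied recursive programs, by searching spaces limited by metarules or size bounds. Theorem 2 assumes no size bound. We know of no earlier counterpart to it or to Theorem 5.

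Pitt and Valiant (1988) showed that enlarging a hypothesis language can remove NP-hardness, and Theorems 1 and 3 are an instance of that phenomenon. Lapointe, Ling, and Matwin (1993) combined predicate invention with inverse implication in order to define auxiliary relations, whereas our invented predicate serves to reduce search. The replacement of subterms in Theorem 2 is the usual pumping argument for congruences of finite index. The undecidability in Theorem 5 is inherited from Levy and Veanes (2000), who refined the theorem of Goldfarb (1981). Our contribution there is the set of examples that forces a fitting program to contain a unifier.

## 5 CONCLUSION

We extended the completeness theorem for SR to several base clauses and anchored accumulators. With one invented predicate, any fixed number of positive examples can be handled in polynomial time at every arity. For one base clause, this predicate is needed unless P = NP, and the remaining exponent has the right order under ETH. For closed shrinking programs over a finite signature, consistency is decidable without hidden comparisons and undecidable once the base clause may make them.

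We have not implemented these algorithms, and the search in Theorem 2 is far too large for practical use. The exact complexity of that problem remains open. We also do not know whether it stays decidable when only the recursive clause may make hidden comparisons.
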